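# When is local differential privacy free? Sharp thresholds for the equivalence of private and raw samples, for densities and multinomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lam-Weil, Laurent and Loubes showed that local differential privacy stops affecting the rate of goodness-of-fit testing once the privacy parameter $\alpha$ is large enough. We ask how large $\alpha$ must be for privacy to affect no statistical decision at all. We determine, up to constants and for all $n$ and $\alpha$, the smallest Le Cam distance between $n$ observations and an $\alpha$-locally private release of them. For densities of smoothness $s$ bounded away from zero and infinity, it equals $1\wedge\sqrt D\,(De^{-\alpha})^{r/(r+1)}$. Here $D=n^{1/(2s+1)}$, with $r=s$ over Haar Besov balls and $r=s\wedge2$ over Sobolev balls. For nearly uniform multinomials with $d\le n$ classes, asymptotic equivalence is possible if and only if $e^\alpha\gg d^{3/2}$, although $e^\alpha\asymp d$ already restores the rates of estimation and testing. When the density may vanish, the multinomial and Besov thresholds become $nd$ and $n^{1+1/s}$. The upper bounds use non-interactive channels, and the lower bounds hold under full interaction.

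**Keywords:** local differential privacy, Le Cam distance, asymptotic equivalence, elbow effect, continuous and discrete distributions.

## 1. Introduction

Personal data are often collected once and analysed many times, for purposes that are unknown at collection. Under local differential privacy, which goes back to Warner [23], each individual randomizes their observation before releasing it. Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $[0,1)$. In the non-interactive model, the analyst receives views $Z_i$ drawn from channels $Q_i(\cdot\mid X_i)$ such that

$$Q_i(S\mid x)\le e^\alpha Q_i(S\mid x')\qquad\text{for all } S,x,x'. \tag{1}$$

The cost of (1) is usually measured one task at a time. For density estimation, see Duchi, Jordan and Wainwright [8] and Butucea et al. [4]. For goodness-of-fit testing over Besov balls, Lam-Weil, Laurent and Loubes [15] obtain the separation rate $(n\alpha^2)^{-2s/(4s+3)}\vee n^{-2s/(4s+1)}$. They point out an elbow: their test has the non-private rate when $\alpha\ge n^{1/(4s+1)}$, or when $\alpha\ge\sqrt d$ for multinomials with $d$ classes. Their upper and lower bounds do not match for large $\alpha$ below this elbow. With other channels, $e^\alpha\gtrsim d$ is known to restore the non-private rates for multinomials, both in estimation [14, 24] and in uniformity testing [5].

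This raises a question. *Is there an elbow beyond which a single private release is as good as the raw sample for every statistical problem, and where is it?*

Le Cam's theory [17] gives the question a precise meaning. Let $\mathbb P_f^n$ be the law of the sample and $\mathbb P_{Q,f}$ that of the private release. For a class $\mathcal C$ of densities, set

$$\delta_n(Q,\mathcal C)=\inf_T\sup_{f\in\mathcal C}\big\|T\mathbb P_{Q,f}-\mathbb P_f^n\big\|_{TV}, \tag{2}$$

where $T$ ranges over Markov kernels that turn the release into $n$ points of $[0,1)$. The release is itself a randomization of the sample, so (2) is the Le Cam distance between the two experiments. If it is smaller than $\delta$, every procedure based on the raw sample has a private counterpart whose risk is within $\delta$, for every $f\in\mathcal C$ and every loss with values in $[0,1]$.

We recall some non-private results. Nussbaum [19] and Carter [6] compare density and multinomial experiments with Gaussian ones. Le Cam [16] studies the information carried by additional observations. Axelrod et al. [2] show that, in many models of dimension $d$, the distance between $n$ and $n+k$ observations is of order $1\wedge k\sqrt d/n$. The same factor $\sqrt d$ appears below.

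Our contributions are the following.

- We find the order of the smallest value of (2) over private channels, for all $n$ and $\alpha$ and without logarithmic gaps. We treat multinomials, the Besov balls of [15], and Sobolev balls.
- We deduce necessary and sufficient conditions on $\alpha$ for asymptotic equivalence. They are strictly stronger than the conditions that restore the rates of estimation and testing.
- We show that interaction and shared randomness do not improve the order of the distance. The main tool is a lower bound on (2) in terms of the uncertainty that the release leaves about each individual.
- We show that the thresholds change polynomially when the density may vanish.

To our knowledge, these questions have not been considered before. Steinberger [22] develops efficiency theory for parametric models at a fixed privacy level. Issartel and Roueff [12] ask whether an equivalence between two models survives when both are accessed privately. The closest line of work is private sampling, where a trusted curator produces approximate draws from the unknown distribution [20, 7], or where a single user holds a distribution [1]. Cheu and Nayak [7] use shuffled randomized responses as a synthetic sample. Their argument bounds (2) by $nde^{-\alpha}$ for multinomials. We show that this is optimal over the whole simplex, and that it can be replaced by $d^{3/2}e^{-\alpha}$ away from the boundary.

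Section 2 gives the setting and summarizes the results. Section 3 contains the lower bound and Section 4 the matching construction. Section 5 treats densities that may vanish, and Section 6 concludes. All proofs are in the Appendix.

The letters $c,C$ denote positive constants that may change from line to line. Unless otherwise indicated, they depend only on $s$ and $R$ in the continuous case and are absolute in the discrete case. The same holds for the constants hidden in $\asymp$. We assume $n\ge2$.

## 2. Setting

### 2.1. Local differential privacy

We allow channels more general than (1). Let $\mathcal Q_\alpha$ be the set of channels whose output $Z$ has a conditional density of the form

$$q(z\mid x_1,\dots,x_n)=\prod_{i=1}^nq_i(z,x_i),\qquad q_i(z,x)\le e^\alpha q_i(z,x')\ \text{ for all } i,z,x,x', \tag{3}$$

with respect to some $\sigma$-finite measure, the $q_i$ being jointly measurable and non-negative.

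Up to modifications on null sets, this includes the non-interactive and sequentially interactive channels of [15] with standard Borel outputs. For these, $q_i(z,x)$ is the density of $z_i$ given $X_i=x$ and $z_1,\dots,z_{i-1}$. It also includes shared randomness, and fully interactive protocols in which each user has total budget $\alpha$ [9, 13]. Our object of study is

$$\delta_n^*(\mathcal C,\alpha)=\inf_{Q\in\mathcal Q_\alpha}\delta_n(Q,\mathcal C).$$

### 2.2. Discrete and continuous classes

Following [15], we identify a probability vector on $d\ge2$ classes with a density that is constant on each interval $[k/d,(k+1)/d)$. A class label and a uniform point of the corresponding interval can be generated from one another, so this does not change $\delta_n^*$. We consider three classes of densities.

1. $\mathcal D_d$ is the class of these piecewise constant densities.
2. $\mathcal B_s(R)$ is the Besov ball of [15] centred at the uniform density. Its elements satisfy $\sum_k\beta_{j,k}(f)^2\le R^22^{-2js}$ for all $j\ge0$, where $\beta_{j,k}(f)$ are the Haar wavelet coefficients.
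3. $\mathcal S_s(R)$ is the periodic Sobolev ball. Its elements satisfy $\sum_{k\in\mathbb Z}|k|^{2s}|c_k(f)|^2\le R^2$, where $c_k(f)$ are the Fourier coefficients.

Here $s,R>0$. As is customary for asymptotic equivalence, we first bound the densities from both sides, and write

$$\mathcal C^\circ=\{f\in\mathcal C:\ 1/2\le f\le3/2\}.$$

This restriction is lifted in Section 5.

### 2.3. Overview of the results

**Continuous case.** Let $D=n^{1/(2s+1)}$. Put $r=s$ if $\mathcal C=\mathcal B_s(R)$ and $r=s\wedge2$ if $\mathcal C=\mathcal S_s(R)$. Theorems 3.3 and 4.2 give, for all $\alpha>0$,

$$\delta_n^*(\mathcal C^\circ,\alpha)\asymp1\wedge\sqrt D\,\big(De^{-\alpha}\big)^{r/(r+1)}. \tag{4}$$

Hence $\delta_n^*(\mathcal C^\circ,\alpha_n)\to0$ if and only if $\alpha_n-\kappa\log n\to+\infty$, where

$$\kappa=\begin{cases}\dfrac1{2s}+\dfrac1{4s+2}&\text{for }\mathcal B_s(R),\text{ and for }\mathcal S_s(R)\text{ with }s\le2,\\[3mm]\dfrac7{8s+4}&\text{for }\mathcal S_s(R)\text{ with }s\ge2.\end{cases}$$

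**Comments.**

1. The channel of Section 4.1 with $e^\alpha=2L+1$ outputs an ordinary sample from the equal mixture of the uniform density and an approximation of $f$ at resolution $1/L$. So the non-private rate of estimation is available when $e^\alpha\gtrsim n^{1/(2s+1)}$, and that of testing when $e^\alpha\gtrsim n^{2/(4s+1)}$. Both exponents are smaller than $\kappa$. In between, privacy is invisible in these rates, but still costs a constant amount of risk in some decision problem.
2. Beyond the threshold, one release serves every test of every null hypothesis in the class, with both error probabilities changed by $o(1)$.
3. The two scales of classes have different thresholds when $s>2$. A small displacement of an observation always loses information about a smooth perturbation. It loses none about a Haar perturbation that is constant on the interval where the displacement occurs.

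**Discrete case.** The same theorems give, for all $d\ge2$ and $\alpha>0$,

$$\delta_n^*(\mathcal D_d^\circ,\alpha)\asymp1\wedge\sqrt{d\wedge n}\;de^{-\alpha}. \tag{5}$$

**Comments.**

1. For $d\le n$, this is (4) with $D=d$ and $r=\infty$. The threshold $e^\alpha\gg d^{3/2}$ does not involve $n$.
2. When $d$ is much smaller than $n$, equivalence can hold while the number of randomized answers, which is about $nde^{-\alpha}$, tends to infinity much faster than $\sqrt n$.

## 3. Lower bound

Fix $Q\in\mathcal Q_\alpha$. What the release says about user $i$ is described by the random density

$$\nu_i(x)=\frac{q_i(Z,x)}{\int_0^1q_i(Z,u)\,du},\qquad\text{with height } m_i=\sup_x\nu_i(x)\ge1.$$

Here and below, suprema over $x$ are essential suprema, and we write $\nu_i(g)=\int g\nu_i$. By (3), the $X_i$ are independent given $Z$, with densities $\nu_if/\nu_i(f)$. Privacy enters the proof only through the inequality

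$$\nu_i(x)\ge e^{-\alpha}m_i\qquad\text{for all }x. \tag{6}$$

Thus a release that locates an individual precisely must also leave some probability that the individual is anywhere at all.

We build perturbations from a profile $\psi$ supported on $[0,1]$. For $\mathcal D_d$ and $\mathcal B_s(R)$, we take $\psi=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$. For $\mathcal S_s(R)$, we fix $\psi\in C^\infty(\mathbb R)$ such that

- $\psi(1-x)=-\psi(x)$, and $0<\psi\le1$ on $(0,1/2)$;
- the set $\{1/4\le\psi\le3/4\}$ consists of two intervals, on which $\psi$ is affine with slopes $5$ and $-5$.

For a real number $M\ge1$ and $0\le k<\lfloor M\rfloor$, let $\psi_{M,k}(x)=\psi(Mx-k)$ and $I_{M,k}=[k/M,(k+1)/M)$. For a vector of signs $\theta$, put $h_{M,\theta}=\sum_k\theta_k\psi_{M,k}$.

In both lemmas below, $\mathcal C$ is any class of densities and $\delta>\delta_n(Q,\mathcal C)$. The first says that a good release locates a constant fraction of the users precisely.

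**Lemma 3.1.** *There is $c_1\in(0,1]$, depending only on $\psi$, with the following property. Let $3/4\le f\le5/4$, $L\ge1$ and $0<b\le1/(4\sqrt n)$. Suppose that $f$ and all the functions $f+bh_{L,\eta}$ belong to $\mathcal C$, and that $\delta\le c_1b\sqrt n$. Then*

$$\frac1n\sum_{i=1}^n\mathbb P_{Q,f}(m_i\ge c_1L)\ge c_1.$$

The second converts uncertainty about individuals into Le Cam distance. Let $\theta$ be a uniform vector of signs. Draw the sample from $f_\theta=1+ah_{M,\theta}$, and then $Z$ from $Q$.

For each $i$, suppose we are given a number $w_i\in[0,1]$ and a density $\tilde\nu_i$, both functions of $Z$, with $\nu_i\ge w_i\tilde\nu_i$. Given $Z$, draw $X_i'$ from $\tilde\nu_i$ independently of everything else. Set

$$\Delta_i=|\psi_{M,k}(X_i)-\psi_{M,k}(X_i')|\quad\text{if }X_i\in I_{M,k},$$

and $\Delta_i=0$ if $X_i$ lies in none of these intervals.

**Lemma 3.2.** *For each $p\in(0,1]$ there is $c(p)\in(0,1/16]$ with the following property. Suppose that $a>0$, $a^2\le c(p)(1\wedge M/n)$, all $f_\theta$ belong to $\mathcal C$, and*

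$$\frac1n\sum_{i=1}^n\mathbb P(w_i\Delta_i^2\ge\tau)\ge p$$

*for some $\tau>0$. Then*

$$\delta\ge c(p)\Big[1\wedge\frac{na^2\tau}{1+a\sqrt n}\Big].$$

**Theorem 3.3.** *For every $\alpha>0$ and $Q\in\mathcal Q_\alpha$,*

$$\delta_n(Q,\mathcal D_d^\circ)\ge c\big[1\wedge\sqrt{d\wedge n}\,de^{-\alpha}\big].$$

*For $\mathcal C=\mathcal B_s(R)$ or $\mathcal S_s(R)$,*

$$\delta_n(Q,\mathcal C^\circ)\ge c\big[1\wedge\sqrt D(De^{-\alpha})^{r/(r+1)}\big].$$

**Sketch of proof.** In the continuous case, we use two resolutions. At the fine resolution $L\asymp(\sqrt n/\delta)^{1/s}$, Lemma 3.1 forces $m_i\gtrsim L$ for many users. By (6), each of them is conditionally a fresh uniform point with probability at least of order $Le^{-\alpha}$. At the coarse resolution $M\asymp D$, Lemma 3.2 turns this into $\delta\gtrsim1\wedge\sqrt D\,Le^{-\alpha}$.

For smooth perturbations there is a second obstruction. A small $m_i$ blurs the position of the user, and a large $m_i$ triggers (6). The better of the two choices still gives $\tau\asymp(De^{-\alpha})^{2/3}$.

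**Remark 3.4.** Comparing Hellinger distances between pairs of densities cannot locate the threshold. On $\mathcal D_d^\circ$, randomized response changes each such distance by a factor $1+O(de^{-\alpha})$, which tends to one as soon as $e^\alpha\gg d$. The additional factor in (5) comes from the accumulation of small losses over many directions.

## 4. Definition of a privacy mechanism and a reconstruction

### 4.1. Privacy mechanism

For an integer $L\ge1$, we define a symmetric transition density $K_L(x,z)$.

- For $\mathcal D_d$ and $\mathcal B_s(R)$, it equals $L$ if $x$ and $z$ lie in the same interval $I_{L,k}$, and $0$ otherwise.
- For $\mathcal S_s(R)$, it equals $L$ if $x$ and $z$ are within distance $1/(2L)$ modulo one, and $0$ otherwise.

Suppose that $\varepsilon=L/(e^\alpha-1)\le1/2$. Each user independently releases $Z_i$ with conditional density

$$q(z\mid x)=(1-\varepsilon)K_L(x,z)+\varepsilon. \tag{7}$$

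This density lies between $\varepsilon$ and $L+\varepsilon=e^\alpha\varepsilon$, so (1) holds. The views are i.i.d. with density $(1-\varepsilon)K_Lf+\varepsilon$.

Both channels are known. The first is randomized response [23, 14], and the second is a periodic version of the square wave mechanism [18]. The exponent $2/3$ in (4) reflects the same trade-off as the variance of the staircase mechanism [10].

### 4.2. Definition of the reconstruction

Returning the views unchanged does not attain (4) or (5) in general. We instead resample each view from its posterior distribution under an estimated density, in the spirit of empirical Bayes [21].

Let $A$ be a Markov kernel on $[0,1)$ that is self-adjoint on $\mathbb L_2$. For $g\in\mathcal C^\circ$, define the Markov kernel

$$T_g(z,dx)=\frac{g(x)A(z,dx)}{Ag(z)}.$$

Suppose that we observe $n$ i.i.d. points with density $Ah$, where $h\in\mathcal C^\circ$. Let $\hat g$ be an estimator of $h$ with values in $\mathcal C^\circ$, based on $n'=\lfloor n/2\rfloor$ such points. We use a two-stage splitting like that of [19].

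1. Compute $\hat g$ from the first $n'$ points. Apply $T_{\hat g}$ independently to each of the other points.
2. Pass copies of $n'$ of these corrected points through $A$, and compute the same estimator from the results. Call it $\hat g'$, and apply $T_{\hat g'}$ independently to each of the first $n'$ points.

**Lemma 4.1.** *The law of the $n$ corrected points is within total variation distance $2\sqrt n\,\mathbb E\|T_{\hat g}Ah-h\|_2$ of $\mathbb P_h^n$. Moreover, with $u=h-g$ and $v=Au/Ag$,*

$$T_gAh-h=g\,(A-I)v+v\,(I-A)g+(A-I)u. \tag{8}$$

Each term of (8) contains both the estimation error $u$ and the small operator $A-I$. This is the source of the gain.

### 4.3. Upper bound for the Le Cam distance

**Theorem 4.2.** *For every $\alpha>0$, there is a non-interactive $\alpha$-private channel $Q$ such that*

$$\delta_n(Q,\mathcal D_d^\circ)\le C\sqrt{d\wedge n}\,de^{-\alpha}.$$

*For $\mathcal C=\mathcal B_s(R)$ or $\mathcal S_s(R)$, there is such a channel with*

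$$\delta_n(Q,\mathcal C^\circ)\le C\sqrt D(De^{-\alpha})^{r/(r+1)}.$$

*Whenever the bound is smaller than one, $Q$ can be taken of the form (7), with $L=d$ and $L\asymp D(e^\alpha/D)^{1/(r+1)}$ respectively.*

**Remark 4.3.** The balls decrease with $s$. A release and reconstruction designed for $s_0$ therefore keep their guarantee for all $s\ge s_0$, and can be followed by any non-private adaptive procedure.

## 5. Densities that may vanish

We now consider the classes of [15] without bounds on the density. A single false observation in an empty region can then be noticed, and reconstruction no longer improves the order of the distance.

**Theorem 5.1.** *For all $\alpha>0$, $d\ge2$, $s>0$ and $R\ge1$,*

$$\delta_n^*(\mathcal D_d,\alpha)\asymp1\wedge nde^{-\alpha},\qquad\delta_n^*(\mathcal B_s(R),\alpha)\asymp1\wedge ne^{-\alpha s/(s+1)}.$$

*Both orders are attained by non-interactive channels. Asymptotic equivalence is thus possible if and only if $e^\alpha\gg nd$, respectively $e^\alpha\gg n^{1+1/s}$.*

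**Remark 5.2.** If $s>1/2$, every $f\in\mathcal B_s(R)$ satisfies $\|f-1\|_\infty\le R/(1-2^{1/2-s})$. So $\mathcal B_s(R)=\mathcal B_s(R)^\circ$ for small $R$. For the Besov balls of [15], the exponent of the threshold therefore depends on the radius. At $s=1$, it is $2/3$ for small $R$ and $2$ for $R\ge1$.

## 6. Discussion

The elbow observed in [15] for one testing problem has a counterpart for all decision problems together. In the continuous case it occurs at $\alpha=\kappa\log n$, within a window of bounded width. This is a weak level of privacy, and our lower bounds show that no protocol can be lossless at a stronger one, however interactive it is.

We have determined the order of the distance, but not its limit when $\alpha-\kappa\log n$ converges. We have also not described the transition between (4) and Theorem 5.1 as the lower bound on the density tends to zero. Finally, our proofs use the pointwise bound in (3). The thresholds under approximate or Rényi local privacy remain open.

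## Appendix A. Proof of the results

### A.1. Lower bound: proof of Lemma 3.1

Fix $\eta$. Put $\xi_i=bh_{L,\eta}(X_i)/f(X_i)$ and $\Lambda_j=\prod_{i\le j}(1+\xi_i)$. All expectations and norms in this proof are taken under $f$, and constants depend only on $\psi$.

The $\xi_i$ are i.i.d. and centred, with $|\xi_i|\le4b/3\le1/3$ and $\mathbb E\xi_i^2\ge cb^2$. Hence $\|\Lambda_n-1\|_2^2\ge cnb^2$ and $\mathbb E\Lambda_j^4\le(1+Cb^2)^n\le C$. The inequalities of Burkholder and Minkowski give

$$\|\Lambda_n-1\|_4^2\le C\sum_i\|\Lambda_{i-1}\xi_i\|_4^2\le Cnb^2.$$

By Hölder's inequality, $\|V\|_2^3\le\|V\|_1\|V\|_4^2$ for any random variable $V$. So the raw samples from $f$ and $f+bh_{L,\eta}$ are at total variation distance at least $c_0b\sqrt n$, for some $c_0\in(0,1]$.

Take $c_1=c_0^2/8$. By (2) and contraction of total variation under Markov kernels, the two private laws are at distance at least $c_0b\sqrt n-2\delta\ge c_0b\sqrt n/2$.

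By (3), their likelihood ratio is $\prod_i(1+\zeta_i)$, where

$$\zeta_i=b\,\nu_i(h_{L,\eta})/\nu_i(f)=\mathbb E[\xi_i\mid Z].$$

The $\zeta_i$ are centred, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/3$. The Kullback–Leibler divergence of $\mathbb P_{Q,f}$ from the perturbed law is therefore at most $\sum_i\mathbb E\zeta_i^2$.

We now average over uniform signs $\eta$, as in [3]. For fixed $Z$,

$$\mathbb E_\eta\zeta_i^2\le\frac{16}9b^2\sum_k\Big(\int_{I_{L,k}}\nu_i\Big)^2\le2b^2\Big(1\wedge\frac{m_i}L\Big).$$

Pinsker's inequality yields $n^{-1}\sum_i\mathbb E[1\wedge m_i/L]\ge c_0^2/4=2c_1$. We conclude with $1\wedge m_i/L\le c_1+\mathbf 1\{m_i\ge c_1L\}$. ∎

### A.2. Lower bound: proof of Lemma 3.2

We may assume $\delta\le p/2400$. Note that $a\le1/4$. We reveal the observations one by one to an analyst who knows $Z$, and measure the progress of the posterior with a bounded score.

#### A.2.1. The posterior distributions

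For $0\le i\le n$, let $\pi_i$ be the law of $\theta$ given $(Z,X_1,\dots,X_i)$, and let $\ell_i=\log\pi_i(\theta)$. By (3),

$$\pi_i(t)\propto\prod_{j\le i}f_t(X_j)\prod_{j>i}\nu_j(f_t).$$

Therefore $\ell_i-\ell_{i-1}=\rho_i(X_i)$, where

$$\rho_i(x)=\log\frac{f_\theta(x)}{\nu_i(f_\theta)}-\log g_i(x),\qquad g_i(x)=\sum_t\pi_{i-1}(t)\frac{f_t(x)}{\nu_i(f_t)}. \tag{9}$$

The function $g_i$ depends only on $(Z,X_1,\dots,X_{i-1})$, and $|\rho_i|\le2\log(5/3)\le2$.

The last posterior $\pi_n$ depends only on $X=(X_1,\dots,X_n)$, and we also write it $\pi^X$. It is a product measure, under which $\theta_k$ has log-odds

$$S_k=\sum_{j=1}^n\lambda_k(X_j),\qquad\lambda_k=\log\frac{1+a\psi_{M,k}}{1-a\psi_{M,k}}.$$

The map $y\mapsto\log\frac{1+ay}{1-ay}$ is odd, and its derivative on $[-1,1]$ lies in $[2a,3a]$. In particular, $|\lambda_k|\le3a$ and $\int\lambda_k=0$.

We have $\ell_n=-\sum_k\log(1+e^{-\theta_kS_k})$. Changing one observation changes this by at most $6a$, so the Efron–Stein inequality bounds its variance given $\theta$ by $9na^2$. Reflecting $I_{M,k}$ about its midpoint reverses the sign of $\psi_{M,k}$. Hence the law of $\ell_n$ given $\theta$ does not depend on $\theta$, and $\operatorname{Var}(\ell_n)\le9na^2$.

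Let $\bar\ell=\mathbb E\ell_n$. Choose $\sigma=C(p)(1+a\sqrt n)\ge2$, with $C(p)$ large enough that

$$\mathbb P(|\ell_n-\bar\ell|>\sigma)\le p/100,\qquad e^{-\sigma}\le p/100. \tag{10}$$

#### A.2.2. A bounded scoring rule

Let $\phi$ increase linearly from $0$ to $1$ on $[\bar\ell-3\sigma,\bar\ell+3\sigma]$ and be constant on either side. Define

$$G(u)=\int_0^u\phi(\log y)\,dy,\qquad\Phi(\pi)=\sum_tG(\pi(t)),\qquad V_i=\mathbb E\,\Phi(\pi_i).$$

The function $G$ is convex, and $0\le G(u)\le uG'(u)\le u$. The associated proper scoring rule (see [11]) is

$$U(t,\pi)=\Phi(\pi)+G'(\pi(t))-\sum_{t'}\pi(t')G'(\pi(t'))\in[-1,1].$$

By convexity, $\sum_t\pi'(t)U(t,\pi)\le\Phi(\pi')$, with equality if $\pi=\pi'$.

Let $Y$ be obtained from $Z$ by a kernel whose error in (2) is at most $\delta$. Then $\mathbb EU(\theta,\pi^X)=V_n$ and $\mathbb EU(\theta,\pi^Y)\le V_0$. The laws of $(\theta,X)$ and $(\theta,Y)$ are within $\delta$, so

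$$V_n-V_0\le2\delta. \tag{11}$$

Since $(\pi_i)$ is a martingale, for $i\le j$ we have $V_j-V_i=\mathbb E\sum_tB(\pi_j(t),\pi_i(t))$, where

$$B(u,v)=G(u)-G(v)-G'(v)(u-v)=u\int_{\log v}^{\log u}\Big(1-\frac{e^y}u\Big)\phi'(y)\,dy\ge0.$$

As $\pi_j$ is the conditional law of $\theta$, this can be rewritten as

$$V_j-V_i=\mathbb E\int_{\ell_i}^{\ell_j}(1-e^{y-\ell_j})\phi'(y)\,dy, \tag{12}$$

and the oriented integral is always non-negative.

#### A.2.3. Localization

Take $j=n$ in (12). If $|\ell_n-\bar\ell|\le\sigma$ and $\ell_i<\ell_n-\sigma$, the integral is at least $(\sigma-1)/(6\sigma)\ge1/12$. Since $V_i\ge V_0$, (11) shows that this event has probability at most $24\delta\le p/100$.

Also $\mathbb Ee^{\ell_i-\ell_n}=\mathbb E\sum_t\pi_i(t)=1$, so $\mathbb P(\ell_i>\ell_n+\sigma)\le e^{-\sigma}$. Together with (10), this shows that the events $W_i=\{|\ell_{i-1}-\bar\ell|\le2\sigma\}$ satisfy

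$$\mathbb P(W_i^c)\le3p/100. \tag{13}$$

On $W_i$, both $\ell_{i-1}$ and $\ell_i$ lie in the interval where $\phi$ has slope $1/(6\sigma)$. Since $\rho-1+e^{-\rho}\ge\rho^2/4$ for $|\rho|\le2$, (12) gives

$$V_i-V_{i-1}\ge\frac1{24\sigma}\mathbb E\big[\mathbf 1_{W_i}\rho_i(X_i)^2\big].$$

The event $W_i$ and the function $\rho_i$ are determined by $(\theta,Z,X_1,\dots,X_{i-1})$. Given these variables, $X_i$ has density $\nu_if_\theta/\nu_i(f_\theta)\ge\frac35w_i\tilde\nu_i$. Thus

$$\mathbb E[\mathbf 1_{W_i}w_i\rho_i(X_i')^2]\le\tfrac53\,\mathbb E[\mathbf 1_{W_i}\rho_i(X_i)^2].$$

Put $\Gamma_i=\rho_i(X_i)-\rho_i(X_i')$. Using $w_i\le1$ and $(x-y)^2\le2x^2+2y^2$, we obtain

$$V_i-V_{i-1}\ge\frac1{144\sigma}\mathbb E\big[\mathbf 1_{W_i}w_i\Gamma_i^2\big]. \tag{14}$$

#### A.2.4. The contribution of one user

Condition on $(X,Z,X_i')$, so that $\theta$ has law $\pi^X$, and suppose that $X_i\in I_{M,k}$. Condition further on all coordinates of $\theta$ except $\theta_k$.

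The term $\nu_i(f_\theta)$ of (9) cancels in $\Gamma_i$. So the two possible values of $\Gamma_i$ differ by $|\lambda_k(X_i)-\lambda_k(X_i')|\ge2a\Delta_i$, and one of them has modulus at least $a\Delta_i$. If $|S_k|\le1$, each value of $\theta_k$ has conditional probability at least $1/(1+e)\ge1/4$.

It remains to control $S_k$ for the index $k$ determined by $X_i$. Given $\theta$ and $X_i$, the variables $\lambda_k(X_j)$, $j\ne i$, are independent. Their means are at most $3a^2/M$ in modulus, and their second moments are at most $12a^2/M$. Hence

$$\mathbb E\big[|S_k|\ \big|\ \theta,X_i\big]\le3a+\frac{3na^2}M+\sqrt{\frac{12na^2}M}\le\frac p{100},$$

provided $c(p)$ is small enough. Markov's inequality and (13) now give

$$\mathbb P\big(W_i\cap\{w_i\Gamma_i^2\ge a^2\tau\}\big)\ge\frac14\Big(\mathbb P(w_i\Delta_i^2\ge\tau)-\frac p{100}\Big)-\frac{3p}{100}.$$

The average over $i$ of the right-hand side is at least $p/5$. Summing (14) and using (11), we find $2\delta\ge pna^2\tau/(720\sigma)$. ∎

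### A.3. Lower bound: proof of Theorem 3.3

Let $\delta$ be any number larger than the distance to be bounded. It suffices to prove the bounds for $\delta$, and we may assume that $\delta$ is smaller than a suitable constant.

#### A.3.1. Discrete case

Take $M=L=d/2$, $b=1/(4\sqrt n)$, $p=c_1/4$ and $a^2=c(p)(1\wedge M/n)$. All the functions $f_\theta$ and $f_\theta+bh_{L,\eta}$ belong to $\mathcal D_d^\circ$. For $\delta\le c_1/4$, Lemma 3.1 applies to each $f_\theta$. Let

$$E_i=\{m_i\ge c_1L\}\cap\Big\{X_i\in\bigcup_kI_{M,k}\Big\}.$$

The second event fails only when $d$ is odd, and then with probability $1/d$. If $d\ge2/c_1$, Lemma 3.1 gives $n^{-1}\sum_i\mathbb P(E_i)\ge c_1/2$. If $d<2/c_1$, the first event always holds, and the same bound follows.

By (6), we may take $w_i=e^{-\alpha}m_i$ and $\tilde\nu_i=1$. Given $E_i$, we have $\Delta_i\ge1$ with probability at least $1/2$. So Lemma 3.2 applies with $\tau=c_1Le^{-\alpha}$. Since $na^2\asymp d\wedge n$, the result follows.

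#### A.3.2. Continuous case

There is $c_2>0$ such that $bh_{L,\eta}$ has Besov or Sobolev seminorm at most $R/2$ whenever $L$ is a power of two and $bL^s\le c_2$. For the Haar profile, the function occupies a single level and has $\mathbb L_2$-norm $b$. For the smooth profile, its derivatives of order $j=0$ and $j=\lceil s\rceil$ have norm at most $CbL^j$, and we interpolate with Hölder's inequality on the Fourier side.

Let $M$ be the power of two in $[D,2D)$, and let $a=c_3D^{-s}$. For $c_3$ small enough, $aM^s\le c_2$, and $a$ satisfies the condition of Lemma 3.2 for both $p=c_1/4$ and $p=1/10$. Since $na^2=c_3^2D$, the conclusion of that lemma reads

$$\delta\ge c\,[1\wedge\sqrt D\,\tau]. \tag{15}$$

Take $b=\delta/(c_1\sqrt n)$, and let $L$ be the largest power of two with $bL^s\le c_2$. For small $\delta$, we have $b\le1/(4\sqrt n)$, $L\ge1$ and $L\ge c(\sqrt n/\delta)^{1/s}$. All the functions $f_\theta$ and $f_\theta+bh_{L,\eta}$ lie in $\mathcal C^\circ$, so Lemma 3.1 applies to each $f_\theta$.

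Since $\psi\ne0$ almost everywhere on $[0,1]$, there is $t_0>0$, depending only on $\psi$, such that $\mathbb P(\max_k|\psi_{M,k}(X_i)|<t_0)\le c_1/2$. So the events

$$E_i=\{m_i\ge c_1L\}\cap\{\max_k|\psi_{M,k}(X_i)|\ge t_0\}$$

have average probability at least $c_1/2$.

Take $w_i=e^{-\alpha}m_i$ and $\tilde\nu_i=1$ again. Given $E_i$ and $X_i\in I_{M,k}$, the value $\psi_{M,k}(X_i')$ is zero or of sign opposite to $\psi_{M,k}(X_i)$ with probability at least $1/2$. Hence (15) holds with $\tau=c_1t_0^2Le^{-\alpha}$.

As $\sqrt n=D^{s+1/2}$, either $\delta\ge c$ or $\delta^{1+1/s}\ge cD^{3/2+1/(2s)}e^{-\alpha}$. This is the claimed bound when $r=s$.

#### A.3.3. Sobolev balls with $s>2$

Keep $M$ and $a$ as above. The sets $\mathcal Q_\alpha$ increase with $\alpha$, and the claimed bound is of constant order when $e^\alpha=M$. So we may assume $e^\alpha\ge M$. Put $H=(M^2e^\alpha)^{1/3}\ge M$, and choose

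$$(w_i,\tilde\nu_i)=\begin{cases}(e^{-\alpha}m_i,\ 1)&\text{if }m_i>H,\\(1,\ \nu_i)&\text{if }m_i\le H.\end{cases}$$

The set $\{1/3\le|\psi|\le2/3\}$ has measure $4/15$. So with probability at least $1/5$, some $k$ satisfies $1/3\le|\psi_{M,k}(X_i)|\le2/3$. Condition on $(X,Z)$ in this event.

- If $m_i>H$, then $\Delta_i\ge1/3$ with probability at least $1/2$. In that case $w_i\Delta_i^2\ge He^{-\alpha}/9$.
- If $m_i\le H$, let $t=M/(12H)\le1/12$. By the choice of $\psi$, the set of $x$ with $|\psi_{M,k}(x)-\psi_{M,k}(X_i)|\le t$ has measure at most $t/M$. Its $\nu_i$-probability is thus at most $1/12$. So $w_i\Delta_i^2\ge t^2$ with probability at least $1/2$.

We have $He^{-\alpha}=(M/H)^2=(Me^{-\alpha})^{2/3}$. Lemma 3.2 therefore applies with $p=1/10$ and $\tau=(Me^{-\alpha})^{2/3}/144$, and (15) concludes the proof. ∎

### A.4. Proof of the upper bound

#### A.4.1. Proof of Lemma 4.1

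Since $A$ is self-adjoint, $T_g$ maps the density $Ah$ to $gA(Ah/Ag)=g+gAv$. Subtracting $h=g+u$ and using $vAg=Au$ gives (8).

For any density $\tilde h$, Pinsker's inequality and $h\ge1/2$ give

$$\|\mathbb P_{\tilde h}^m-\mathbb P_h^m\|_{TV}\le\Big(\frac m2\int\frac{(\tilde h-h)^2}h\Big)^{1/2}\le\sqrt m\,\|\tilde h-h\|_2. \tag{16}$$

Put $e_n=\sqrt n\,\mathbb E\|T_{\hat g}Ah-h\|_2$. Applying (16) conditionally on the first block shows that the joint law after step 1 is within $e_n$ of $\mathbb P_{Ah}^{n'}\otimes\mathbb P_h^{n-n'}$.

Step 2 is a Markov kernel, so we may replace its input by this product law at a cost of $e_n$. Then $\hat g'$ has the law of $\hat g$, and the first block is independent of $\hat g'$ and the second block. A second conditional application of (16) costs $e_n$. ∎

#### A.4.2. Proof of Theorem 4.2

We may assume that the claimed bound, without its constant, is smaller than a suitable constant. In the discrete case, take $L=d$, so that $\varepsilon\le2de^{-\alpha}\le1/2$.

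In the continuous case, put $x=De^{-\alpha}$, and let $L$ be the power of two with $x^{-1/(r+1)}\le L/D<2x^{-1/(r+1)}$. Then

$$L\ge2D,\qquad\varepsilon\le4x^{r/(r+1)}\le1/2,\qquad(D/L)^r\le x^{r/(r+1)}. \tag{17}$$

Let $\Pi$ be the kernel that outputs a uniform point, so that $\Pi u=\int u$.

*Multinomials, Besov balls, and Sobolev balls with $s\le2$.* Take $h=K_Lf$, which belongs to $\mathcal C^\circ$, and $A=(1-\varepsilon)I+\varepsilon\Pi$. The views have density $Ah$.

In (8), we have $\|v\|_2\le2\|u\|_2$ and $\|(I-A)g\|_\infty\le\varepsilon/2$, and $A-I$ has operator norm at most $\varepsilon$ on $\mathbb L_2$. Therefore

$$\|T_gAh-h\|_2\le5\varepsilon\|h-g\|_2.$$

Let $\hat p$ be the empirical projection estimator of $Ah$. According to the class, we project onto the $d$ intervals, onto a dyadic histogram with between $D$ and $2D$ bins, or onto the frequencies $|k|\le D$. Let $\hat g$ be the $\mathbb L_2$-projection of $(\hat p-\varepsilon)/(1-\varepsilon)$ onto the closed convex set $\mathcal C^\circ$. Projection does not increase the distance to $h$.

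In the discrete case there is no bias, and $\mathcal D_d^\circ$ has diameter at most one. So $\mathbb E\|\hat g-h\|_2^2\le C(1\wedge d/n)$. Since $h=f$, Lemma 4.1 gives the result.

In the continuous case, $\mathbb E\|\hat g-h\|_2^2\le C(D/n+D^{-2s})\le CD/n$. The reconstruction is thus within $C\varepsilon\sqrt D$ of $\mathbb P_h^n$.

Moreover $\|h-f\|_2\le CL^{-s}$. For Besov balls, this follows by summing over the levels $2^j\ge L$. For Sobolev balls, $K_L$ has Fourier multipliers $\mu_k=\sin(\pi k/L)/(\pi k/L)$, and $|1-\mu_k|\le C(1\wedge k^2/L^2)\le C|k/L|^s$. By (16), the total error is at most

$$C\big(\varepsilon\sqrt D+\sqrt nL^{-s}\big)=C\sqrt D\,\big(\varepsilon+(D/L)^s\big),$$

and we conclude with (17).

*Sobolev balls with $s>2$.* Take $h=f$ and $A=(1-\varepsilon)K_L+\varepsilon\Pi$. Define

$$\|u\|_{H^2}^2=\sum_k(1+k^4)|c_k(u)|^2,\qquad\|u\|_*^2=\sum_k\big(1+(k/D)^4\big)|c_k(u)|^2.$$

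The bound on $1-\mu_k$ gives, for every $w\in H^2$,

$$\|(K_L-I)w\|_2\le CL^{-2}\|w\|_{H^2},\qquad\|(A-I)w\|_2\le\varepsilon\|w\|_2+CL^{-2}\|w\|_{H^2}.$$

The space $H^2$ is an algebra, and its norm controls $\|w\|_\infty+\|w'\|_\infty$. For $g\in\mathcal C^\circ$, we have $Ag\ge1/2$ and $\|Ag\|_{H^2}\le\|g\|_{H^2}\le C$. Differentiating twice shows that $\|1/Ag\|_{H^2}\le C$. Hence $\|v\|_\infty\le C\|v\|_{H^2}\le C\|u\|_{H^2}$, and

$$\|v\,(I-A)g\|_2\le\varepsilon\|v\|_2\|g-1\|_\infty+CL^{-2}\|v\|_\infty\|g\|_{H^2}.$$

Inserting these bounds into (8) yields

$$\|T_gAf-f\|_2\le C\big(\varepsilon\|u\|_2+L^{-2}\|u\|_{H^2}\big)\le C\big(\varepsilon+(D/L)^2\big)\|f-g\|_*.$$

For $|k|\le D$, the multipliers of $A$ are at least $1/\pi$, by (17). Divide the empirical Fourier coefficients of the views by these multipliers, and set the remaining coefficients to zero. In the norm $\|\cdot\|_*$, this estimator has variance at most $CD/n$ and squared bias at most $2R^2D^{-2s}$.

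Let $\hat g$ be its projection onto $\mathcal C^\circ$ for the Hilbert norm $\|\cdot\|_*$. Then $\mathbb E\|\hat g-f\|_*^2\le CD/n$. Lemma 4.1 bounds the error by $C\sqrt D(\varepsilon+(D/L)^2)$, and (17) concludes the proof. ∎

### A.5. Proof of Theorem 5.1

*Upper bounds.* We may again assume that the bounds are small. Use the channel (7) and return the views unchanged. The error is at most $n(\varepsilon+\|K_Lf-f\|_1)$. For $\mathcal D_d$, take $L=d$. For $\mathcal B_s(R)$, we have $\|K_Lf-f\|_1\le CL^{-s}$, and we take a power of two $L\asymp e^{\alpha/(s+1)}$.

*Lower bounds.* Fix $Q\in\mathcal Q_\alpha$ and a kernel with output $Y$ and error at most $\delta>0$. We may assume that $\delta$ is smaller than a suitable constant, and in particular that $\delta\le1/16$. Put $\omega=8\delta$.

We use a density $f_*$ that vanishes on a union $J$ of intervals $J_1,\dots,J_L$ of equal length, and alternatives

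$$f_g=(1-\omega/n)f_*+(\omega/n)g,$$

where $g$ is a density on $J$. Let $g_k$ be the uniform density on $J_k$. Each $g$ comes with a function $\chi$ on $J$ such that $|\chi|\le1$ and $\int\chi g=1$.

- For $\mathcal D_d$, $f_*$ is uniform on the first interval, and the $J_k$ are the $L=d-1$ others. We use the pairs $g=g_k$, $\chi=\mathbf 1_{J_k}$.
- For $\mathcal B_s(R)$, $f_*=2\cdot\mathbf 1_{[0,1/2)}$ and $J=[1/2,1)$. Let $j$ be the largest integer with $2^{js}\le n/(\sqrt2\,\omega)$, which is positive for small $\delta$. The $J_k$ are the $L=2^{j-1}\ge c(n/\delta)^{1/s}$ dyadic intervals of level $j$ in $J$. We let $\chi$ be any signed sum of the Haar functions $\psi_{2^j,k}$ over these intervals, and $g=2(1+\chi)$ on $J$.

In the second case, $f_*$ and $f_g$ have their level-zero coefficient in $[0,1]$. The only other non-zero level of $f_g$ is $j$, where the squared coefficients sum to $2\omega^2/n^2\le2^{-2js}$. So all these densities belong to $\mathcal B_s(R)$.

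Let $y$ be the first coordinate of $Y$ that lies in $J$. Put $F=\chi(y)$, with $F=0$ if there is no such coordinate. Write $\mathbb P_*$ for the law of $(Z,Y)$ under $f_*$. Write $\mathbb P_g^{(1)}$ for its law when one uniformly chosen user draws from $g$ and the others draw from $f_*$. The error bound under $f_*$ gives

$$\sum_k\mathbb P_*(y\in J_k)\le\delta. \tag{18}$$

Under $f_g$, let $p_1$ be the probability that exactly one observation lies in $J$, and $p_2$ the probability that at least two do. Then $p_1\ge\omega(1-\omega)\ge4\delta$. Computed on the raw sample, $F$ has mean $p_1+p_2$. Computed on $Y$, it has mean at most $\delta+p_1\mathbb E_g^{(1)}F+p_2$, by (18). The two means differ by at most $\delta$, so

$$\mathbb E_g^{(1)}F\ge1-2\delta/p_1\ge1/2.$$

We claim that

$$\frac1L\sum_k\mathbb P_{g_k}^{(1)}(y\in J_k)\ge\frac12. \tag{19}$$

In the discrete case this is immediate. In the Besov case, $\mathbb P_g^{(1)}$ is linear in $g$. The average of $(1+\chi(x))\chi(y)$ over the signs is zero if $x$ and $y$ lie in different intervals $J_k$, and is at most one otherwise. Averaging the inequality $\mathbb E_g^{(1)}F\ge1/2$ over the signs therefore gives (19).

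By (3), the likelihood ratio of $\mathbb P_{g_k}^{(1)}$ with respect to $\mathbb P_*$ is $n^{-1}\sum_iR_i$, where $R_i=\nu_i(g_k)/\nu_i(f_*)\le e^\alpha$. Both $R_i$ and $R_iR_{i'}$, for $i\ne i'$, are likelihood ratios, so they have mean one under $\mathbb P_*$. The second moment of $n^{-1}\sum_iR_i$ is thus at most $1+e^\alpha/n$. The Cauchy–Schwarz inequality gives

$$\mathbb P_{g_k}^{(1)}(y\in J_k)^2\le(1+e^\alpha/n)\,\mathbb P_*(y\in J_k).$$

Summing over $k$ and using (18) and (19), we get $L/4\le(1+e^\alpha/n)\delta$. Since $\delta\le1/16$, it follows that $\delta\ge nLe^{-\alpha}/8$. Substituting $L=d-1$, or $L\ge c(n/\delta)^{1/s}$, proves the theorem. ∎
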